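# A Sharp Convergence Result for Particle Filtering with General Acceptance Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hu, Schön and Ljung proved $L^p$-convergence, for unbounded functions, of a particle filter that redraws its $N$ particles until their mean likelihood reaches a threshold. They require each threshold to lie strictly below the predictive likelihood, which is unknown. We remove this requirement, keeping their fixed horizon, fixed observations, bounded likelihoods and class of functions. If the likelihood of the next state is not determined by the present state, the $L^p$-error is $O(\sqrt{p/N}+\delta)$, where $\delta$ is the largest excess of a threshold over the predictive likelihood. If the likelihoods are also positive and $2\le p\le N$, this is the exact order of the worst error over all times up to the horizon and all functions bounded by one. For thresholds that can be reached with a margin, the algorithm stays within $O(\sqrt{p/N})$ of an explicit, exponentially tilted filter. We also bound the error, for arbitrary thresholds, in terms of the observed number of redraws.

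## I. INTRODUCTION

This correspondence removes the hypothesis on the thresholds from the convergence theorem of Hu, Schön and Ljung [1, Theorem 3.1] and determines how the error depends on them.

The task is to compute $E(\phi(x_t)|y_{1:t})$, where $x_t$ is a hidden Markov state, $y_{1:t}$ are measurements and $\phi$ may be unbounded. At each time $s$, the particle filter of [1], [2] draws batches of $N$ particles until one has mean likelihood at least $\gamma_s$. Let $e_t^N(\phi)$ be the error of the resulting estimate and let $z_s=p(y_s|y_{1:s-1})$. Suppose that the transition density, the likelihood, and the product of the likelihood and $|\phi|^p$ are bounded. The result of [1] is that

$$\big(E|e_t^N(\phi)|^p\big)^{1/p}=O\big(N^{-(1-1/r)}\big),\qquad p\ge2,\quad 1\le r\le2, \tag{1}$$

provided that

$$0<\gamma_s<z_s,\qquad s=1,\dots,t. \tag{2}$$

Checking (2) requires the optimal filter that one is trying to compute. Nor is (2) secured by a small constant threshold. In a linear Gaussian model the standardized innovations are independent standard normal vectors, so $\inf_s z_s=0$ almost surely, and every constant threshold eventually violates (2).

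Put $\delta=\max_{s\le t}(\gamma_s-z_s)_+$. For a fixed horizon, bounded likelihoods and the functions of [1], we prove the following.

- Theorem 3.1 replaces (2) by a weaker reachability condition and gives the rate $\sqrt{p/N}$ relative to a tilted filter. Under (2) this is the optimal filter, so (1) is a special case.
- Theorem 3.2 bounds the error relative to the optimal filter by a multiple of $\sqrt{p/N}+\delta$, for all thresholds, under a nondegeneracy condition on the model. For positive likelihoods it gives a matching lower bound, and hence a necessary and sufficient condition on the thresholds for (1).
- Theorem 3.3 needs neither reachability nor nondegeneracy. It controls the error on the scale $\sqrt{(p+\log T)/N}$, where $T$ is the largest number of batches drawn at one time.

Runs in which the redrawing never ends are handled by a convention stated in Section II-B.

The particle filter goes back to [3]. For bounded functions, its $L^p$ theory, including constants of order $\sqrt p$, is covered in [4], and our induction follows the pattern of [1], [5]. The thresholded filter is extended to unbounded weights, for $p=4$, in [6]. Without a threshold, moment bounds for unbounded functions are given in [7], [8] for one importance sampling step, and in [9], uniformly in time, for homogeneous models under Lyapunov conditions. The filters of [10], [11] reject single particles rather than batches. We know of no earlier analysis of batch rejection with $\gamma_s\ge z_s$.

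The argument of [1] treats rejection as a rare event, which it no longer is when $\gamma_s\ge z_s$. We use instead the Gibbs conditioning principle, by which conditioning on a large sum produces an exponential tilt [12]–[15]; see [16] for non-identical log-concave summands. The idea of comparing a block of conditioned variables with the tilted product law comes from [13], [14]. Here the comparison must be non-asymptotic, hold for random non-identical laws, remain uniform as the tilt vanishes, and propagate through the filter.

Section II defines the filters, Section III states and proves the results, and Section IV concludes. The auxiliary lemmas are in the Appendix.

## II. BACKGROUND

### A. Models and Optimal Filters

The state is a Markov chain on $\mathbb R^{n_x}$ with initial law $\pi_0$ and a transition kernel $K(dx'|x)$ that has a Lebesgue density. We fix $t\ge1$ and $y_{1:t}$, and write $\rho_s(x)=\rho(y_s|x)$ for the likelihood. We use the notation $(\nu,f)=\int f\,d\nu$, $Kf(x)=\int f(x')K(dx'|x)$ and $(\nu K,f)=(\nu,Kf)$. The optimal filter starts from $\pi_{0|0}=\pi_0$ and satisfies

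$$\pi_{s|s-1}=\pi_{s-1|s-1}K,\qquad z_s=(\pi_{s|s-1},\rho_s),\qquad (\pi_{s|s},\phi)=\frac{(\pi_{s|s-1},\rho_s\phi)}{z_s}. \tag{3}$$

The supremum norm of a function is $\|f\|$. For a random variable, $\|Y\|_p=(E|Y|^p)^{1/p}$, where the expectation is over the randomness of the algorithm. For possibly random probability measures, set

$$d_p(\nu,\nu')=\sup_{\|f\|\le1}\|(\nu-\nu',f)\|_p,$$

the supremum being over nonrandom Borel functions.

### B. Particle Filters

Let $\alpha=(\alpha_j^i)$ be a nonrandom $N\times N$ matrix with nonnegative entries whose rows and columns sum to one. For $\xi=(\xi_1,\dots,\xi_N)$, put

$$\mu_{i,\xi}=\sum_{j=1}^N\alpha_j^iK(\cdot|\xi_j).$$

The identity matrix gives the prediction step of [3]. The following is the algorithm of [1].

**Algorithm 1: Particle filter**

1. Draw $x_0^1,\dots,x_0^N$ independently from $\pi_0$ and set $s=1$.
2. With $\xi=(x_{s-1}^j)_{j\le N}$, draw $\tilde x_s^i\sim\mu_{i,\xi}$ independently for $i=1,\dots,N$.
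3. If $N^{-1}\sum_i\rho_s(\tilde x_s^i)<\gamma_s$, discard the batch and go back to step 2.
4. Set $\tilde\pi^N_{s|s-1}=N^{-1}\sum_i\delta_{\tilde x_s^i}$ and $\tilde\pi^N_{s|s}=\rho_s\tilde\pi^N_{s|s-1}/(\tilde\pi^N_{s|s-1},\rho_s)$.
5. Draw $x_s^1,\dots,x_s^N$ independently from $\tilde\pi^N_{s|s}$. Increase $s$ by one and go to step 2.

We write $\pi^N_{s|s}=N^{-1}\sum_i\delta_{x_s^i}$ and $\tilde\pi^N_{0|0}=\pi_0$. Let $T_s$ be the number of batches drawn at time $s$, and let $T=\max_{s\le t}T_s$.

Throughout, a threshold is any $\gamma_s>0$ for which $\{\rho_s\ge\gamma_s\}$ is nonempty, since otherwise no batch could pass. Thresholds may depend on $N$.

The conditional probability $a_s$ of passing step 3 can vanish, even under (2). For example, take a Gaussian $\pi_0$, a random walk with uniform increments on $[-1,1]$, and $\rho_1(x)=e^{-x^2}$. For every $N$, with positive probability all particles start too far away to reach $\{\rho_1\ge\gamma_1\}$. The termination claim of [1, Proposition 3.1] therefore needs an exceptional event.

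When $a_s=0$, we set $T_s=\infty$ and, for the analysis, put every $\tilde x_s^i$ at a fixed point of $\{\rho_s\ge\gamma_s\}$. Our upper bounds then also hold with the expectation restricted to terminating runs. The convention is never used if the transition density is positive and $\gamma_s<\operatorname{ess\,sup}\rho_s$ for all $s$. Proposition 3.1 bounds the probability that it is used when the thresholds are reachable.

### C. Tilted Filters

Suppose that the likelihoods are bounded. At time $s$, the tilt of a probability measure $\mu$ by $\lambda\ge0$ is $\mu^\lambda=e^{\lambda\rho_s}\mu/(\mu,e^{\lambda\rho_s})$. Define

$$Q^\lambda_{s,\xi}=\frac1N\sum_{i=1}^N\mu_{i,\xi}^\lambda,\qquad \Gamma_s^\lambda(\nu)=\int Q^\lambda_{s,\xi}\,\nu^{\otimes N}(d\xi). \tag{4}$$

The *tilted filter* starts from $\eta_{0|0}=\pi_0$ and is given by

$$m_s(\lambda)=\big(\Gamma_s^\lambda(\eta_{s-1|s-1}),\rho_s\big),\qquad \lambda_s=\inf\{\lambda\ge0:m_s(\lambda)\ge\gamma_s\}, \tag{5a}$$

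$$\eta_{s|s-1}=\Gamma_s^{\lambda_s}(\eta_{s-1|s-1}),\qquad \eta_{s|s}=\frac{\rho_s\,\eta_{s|s-1}}{(\eta_{s|s-1},\rho_s)}, \tag{5b}$$

as long as $\lambda_s<\infty$. This recursion is deterministic. Since $\Gamma_s^0(\nu)=\nu K$, it coincides with (3) when $\delta=0$. In general it depends on $N$ and $\alpha$, but for the identity matrix

$$\Gamma_s^\lambda(\nu)(dx')=\int\nu(dx)\,\frac{e^{\lambda\rho_s(x')}K(dx'|x)}{K(e^{\lambda\rho_s})(x)}, \tag{6}$$

which does not involve $N$.

## III. GENERAL CONVERGENCE RESULT

The first condition below is used throughout. The others are used only where stated.

**A1.** For $s\le t$, $\rho_s$ is bounded and $z_s>0$.

**A2.** For $s\le t$, $v_s\triangleq\big(\pi_{s-1|s-1},K(\rho_s^2)-(K\rho_s)^2\big)>0$.

**A3.** For $s\le t$, $\rho_s(x)>0$ for all $x$.

**R$(L,\kappa)$.** For given $L\ge0$ and $\kappa>0$, we have $m_s(L)\ge\gamma_s+\kappa$ successively for $s=1,\dots,t$.

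Dividing $\rho_s$ and $\gamma_s$ by the same constant does not change the algorithm. We therefore assume from now on that $0\le\rho_s\le1$, so that $\gamma_s,z_s\le1$.

*Remark 3.1:* Condition (2) says precisely that R$(0,\kappa)$ holds for some $\kappa>0$. If the transition density is positive, all thresholds $\gamma_s<\operatorname{ess\,sup}\rho_s$ satisfy R$(L,\kappa)$ with $L,\kappa$ independent of $N$ and $\alpha$ (Lemma A.6). For such a density, A2 holds unless some $\rho_s$ is constant almost everywhere.

We measure the size of $\phi$ by

$$[\phi]_{s,p}=\min\Big\{\|\phi\|,\ \big(\|\rho_s|\phi|^p\|/\gamma_s\big)^{1/p}\Big\},$$

which is finite for every function admitted in [1]. Since $\rho_s,\gamma_s\le1$ and $(\tilde\pi^N_{s|s-1},\rho_s)\ge\gamma_s$,

$$\|\rho_s\phi\|\le[\phi]_{s,p},\qquad (\tilde\pi^N_{s|s},|\phi|^p)^{1/p}\le[\phi]_{s,p}. \tag{7}$$

**Theorem 3.1:** Assume A1. There is a constant $C$, depending only on $t,L,\kappa,z_1,\dots,z_t$, with the following property. For all $N\ge1$, $\alpha$ and thresholds satisfying R$(L,\kappa)$, all $p\ge2$, and all $\phi$ with $[\phi]_{t,p}<\infty$,

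$$\big\|(\pi^N_{t|t},\phi)-(\eta_{t|t},\phi)\big\|_p\le C\,[\phi]_{t,p}\sqrt{p/N}. \tag{8}$$

*Proof.* Put $\epsilon=\sqrt{p/N}$. The value of $C$ may change between occurrences. We show by induction on $s$ that

$$d_p(\tilde\pi^N_{s|s},\eta_{s|s})\le C\epsilon. \tag{9}$$

**1: Initialization.** For $s=0$ both measures equal $\pi_0$.

**2: Prediction.** Assuming (9) at time $s-1$, we prove

$$d_p(\tilde\pi^N_{s|s-1},\eta_{s|s-1})\le C\epsilon. \tag{10}$$

Let $\theta=\kappa e^{-L}/3$. Since $d_p\le2$, we may assume $N\theta\ge144$.

The components of $\xi=(x_{s-1}^j)_{j\le N}$ are conditionally independent with law $\tilde\pi^N_{s-1|s-1}$. Hence Lemma A.3 gives, for each nonrandom $\lambda\in[0,L]$,

$$d_p\big(Q^\lambda_{s,\xi},\Gamma_s^\lambda(\eta_{s-1|s-1})\big)\le C\epsilon. \tag{11}$$

Define $M(\lambda)=(Q^\lambda_{s,\xi},\rho_s)$ and

$$D=|M(\lambda_s)-m_s(\lambda_s)|+|M(L)-m_s(L)|,\qquad G=\{D\le\kappa/3\}.$$

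By (11) and Markov's inequality,

$$\|D\|_p\le C\epsilon,\qquad P(G^c)^{1/p}\le C\epsilon. \tag{12}$$

We now work on $G$. There $M(L)\ge\gamma_s+2\kappa/3$, so the random tilt $\Lambda=\inf\{\lambda\ge0:M(\lambda)\ge\gamma_s\}$ is at most $L$. By Lemma A.2, $M$ is nondecreasing and

$$M'(u)\ge\theta\quad\text{whenever }u\in[0,L]\text{ and }M(u)\le\gamma_s+\kappa/3. \tag{13}$$

If $\Lambda>\lambda_s$, then

$$\gamma_s-D\le M(\lambda_s)\le M(\Lambda)=\gamma_s.$$

If $\Lambda<\lambda_s$, then $m_s(\lambda_s)=\gamma_s$ and

$$\gamma_s\le M(\Lambda)\le M(\lambda_s)\le\gamma_s+D.$$

In both cases (13) applies between the two tilts, and $M$ increases there by at most $D$. Thus

$$|\Lambda-\lambda_s|\le D/\theta,\qquad |M(u)-\gamma_s|\le D\ \text{ for $u$ strictly between $\Lambda$ and $\lambda_s$}. \tag{14}$$

For $\|f\|\le1$, write $(\tilde\pi^N_{s|s-1}-\eta_{s|s-1},f)=\Pi_1+\Pi_2+\Pi_3$, where

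$$\Pi_1=(\tilde\pi^N_{s|s-1}-Q^\Lambda_{s,\xi},f),\quad \Pi_2=(Q^\Lambda_{s,\xi}-Q^{\lambda_s}_{s,\xi},f),\quad \Pi_3=(Q^{\lambda_s}_{s,\xi}-\eta_{s|s-1},f).$$

Lemma A.2 and (14) give $|\Pi_2|\le D/\theta$ on $G$, and (11) gives $\|\Pi_3\|_p\le C\epsilon$.

It remains to bound $\Pi_1$. Given $\xi$ with $a_s>0$, the accepted batch has the law $\bigotimes_i\mu_{i,\xi}$ conditioned on passing step 3. There are two cases on $G$.

(i) Suppose $M(0)\ge\gamma_s+\kappa/3$. Then $\Lambda=0$. The mean likelihood of a batch is at most one and has expectation $M(0)$, so $M(0)\le\gamma_s+a_s$. Hence $a_s\ge\kappa/3$, and the law of the accepted batch is at most $3/\kappa$ times $\bigotimes_i\mu_{i,\xi}$.

(ii) Otherwise $M(\Lambda)=\max\{M(0),\gamma_s\}\le\gamma_s+\kappa/3$. By (13), the sum of the likelihoods has variance $NM'(\Lambda)\ge144$ under $\bigotimes_i\mu^\Lambda_{i,\xi}$. Lemma A.4 shows that $a_s>0$. It also splits the accepted batch into two blocks, each with law at most $6e^{12L}$ times the product of the corresponding $\mu^\Lambda_{i,\xi}$.

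Apply Lemma A.1 under the dominating product law, to the whole batch in case (i) and to each block in case (ii). With Minkowski's inequality this gives

$$E(|\Pi_1|^p\mid\xi)^{1/p}\le4\max\{3/\kappa,6e^{12L}\}^{1/p}\epsilon\quad\text{on }G.$$

On $G^c$ the total error is at most $2$. Together with (12), these bounds prove (10).

**3: Update.** Let $\nu$ be a nonrandom probability measure with $(\nu,\rho_s)>0$, and let $\hat\nu=\rho_s\nu/(\nu,\rho_s)$. Then

$$(\tilde\pi^N_{s|s}-\hat\nu,\phi)=\frac{(\tilde\pi^N_{s|s-1}-\nu,\rho_s\phi)-(\tilde\pi^N_{s|s},\phi)\,(\tilde\pi^N_{s|s-1}-\nu,\rho_s)}{(\nu,\rho_s)}. \tag{15}$$

By (7),

$$\|(\tilde\pi^N_{s|s}-\hat\nu,\phi)\|_p\le\frac{2[\phi]_{s,p}}{(\nu,\rho_s)}\,d_p(\tilde\pi^N_{s|s-1},\nu). \tag{16}$$

Take $\nu=\eta_{s|s-1}$, for which $(\nu,\rho_s)\ge e^{-2^tL}z_s$ by Lemma A.5. Since $[\phi]_{s,p}\le\|\phi\|$, (10) and (16) give (9) at time $s$.

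**4: Resampling.** Lemma A.1, applied conditionally on $\tilde\pi^N_{s|s}$, and (7) give

$$\|(\pi^N_{s|s}-\tilde\pi^N_{s|s},\phi)\|_p\le2[\phi]_{s,p}\,\epsilon. \tag{17}$$

Combining (10), (16) and (17) at $s=t$ proves (8). $\square$

For the identity matrix and fixed thresholds satisfying R$(L,\kappa)$, the algorithm therefore converges to the filter defined by (5) and (6). If $[\phi]_{t,p}<\infty$ for some $p>2$, the convergence is also almost sure, by the Borel–Cantelli lemma. We next compare the algorithm with the optimal filter, without restricting the thresholds.

**Theorem 3.2:** Assume A1 and A2, and let $\delta=\max_{s\le t}(\gamma_s-z_s)_+$.

(a) For all $N\ge1$, $\alpha$, thresholds, $p\ge2$, and $\phi$ with $[\phi]_{t,p}<\infty$,

$$\big\|(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)\big\|_p\le C\,[\phi]_{t,p}\Big(\sqrt{p/N}+\delta\Big). \tag{18}$$

(b) If A3 also holds and $2\le p\le N$, then

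$$c\Big(\sqrt{p/N}+\delta\Big)\le\max_{1\le s\le t}d_p(\pi^N_{s|s},\pi_{s|s})\le C\Big(\sqrt{p/N}+\delta\Big). \tag{19}$$

The constants $c,C>0$ depend only on the model and $y_{1:t}$. The lower bound is attained within a set of $t+1$ test functions that also depends only on these.

*Proof.* Again put $\epsilon=\sqrt{p/N}$. Let $b_0=0$ and $b_s=2(b_{s-1}+\lambda_s)$, as in Lemma A.5.

**1: Reachability.** Let $v=\min_sv_s$. We claim that there are $\delta_0,C_0>0$, depending only on $t$ and $v$, such that

$$\delta\le\delta_0\quad\Longrightarrow\quad \mathrm R(1,v/4)\text{ holds and }b_t\le C_0\delta. \tag{20}$$

Suppose that the tilted filter is defined up to time $s-1$ and that $b_{s-1}\le C'\delta$. The variance under a mixture is at least the mixture of the variances. Hence (28) gives

$$m_s(0)\ge z_s-b_{s-1},\qquad m_s'(0)\ge\big(\eta_{s-1|s-1},K(\rho_s^2)-(K\rho_s)^2\big)\ge v-b_{s-1}.$$

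By Lemma A.2, $m_s(1)\ge z_s+v/2-3b_{s-1}/2$. This is at least $\gamma_s+v/4$ if $(1+3C'/2)\delta\le v/4$. Then (29) gives $\lambda_s\le(4e/v)(1+C')\delta$, so $b_s$ is also bounded by a constant times $\delta$. Repeating the argument for $s=1,\dots,t$ proves (20).

**2: Upper bound.** If $\delta\le\delta_0$, then (10), (20) and (28) give

$$d_p(\tilde\pi^N_{t|t-1},\pi_{t|t-1})\le C\epsilon+2(1-e^{-b_t/2})\le C(\epsilon+\delta).$$

If $\delta>\delta_0$, the last bound holds because $d_p\le2$. Inequalities (16) and (17) do not use reachability, and with $\nu=\pi_{t|t-1}$ they give (18). Applying (18) at each time gives the upper bound in (19).

**3: Lower bound from sampling.** Since $\pi_{t|t}$ has a density, there is a function $\phi_0$ with values $\pm1$ and $(\pi_{t|t},\phi_0)=0$. Given $\tilde\pi^N_{t|t}$, the $\phi_0(x_t^i)$ are independent and identically distributed signs.

Let $k=\lfloor p/2\rfloor\ge p/4$ and expand the $2k$-th power of their sum. The conditional mean of each monomial is an even power of the common mean, and so is nonnegative. Keeping only the monomials in which $k$ distinct indices occur twice each, we get

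$$E\Big(\sum_i\phi_0(x_t^i)\Big)^{2k}\ge\binom Nk\frac{(2k)!}{2^k}\ge\Big(\frac{2kN}{e^2}\Big)^k.$$

Consequently,

$$\|(\pi^N_{t|t}-\pi_{t|t},\phi_0)\|_p\ge e^{-1}\sqrt{2k/N}\ge\epsilon/4. \tag{21}$$

**4: Lower bound from the threshold.** By A3 we can fix $\tau>0$ such that, for all $1\le s\le t$, the set $B_s=\{\rho_s<\tau\}$ satisfies

$$\beta_s\triangleq\pi_{s|s-1}(B_s)\le\min\{1/2,\ \delta_0/4,\ 1/(2C_0)\}.$$

Put $\phi_s=(\tau/\rho_s)1_{B_s^c}$, so that $\|\phi_s\|\le1$.

Suppose $\delta>0$ and choose $s$ with $\gamma_s=z_s+\delta$. Then $\gamma_s/z_s\ge1+\delta$. For every probability measure $\nu$ with $(\nu,\rho_s)\ge\gamma_s$,

$$(\pi_{s|s}-\hat\nu,\phi_s)\ge\frac{\tau(1-\beta_s)}{z_s}-\frac{\tau(1-\nu(B_s))}{\gamma_s}\ge\frac{\tau}{\gamma_s}\Big(\frac\delta2-\beta_s+\nu(B_s)\Big). \tag{22}$$

The right side is at least $\tau\delta/4$ whenever $\beta_s-\nu(B_s)\le\delta/4$.

If $\delta>\delta_0$, this applies to every realization of $\nu=\tilde\pi^N_{s|s-1}$. Resampling is conditionally unbiased, so the $L^p$-error for $\phi_s$ is at least $\tau\delta/4$.

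If $\delta\le\delta_0$, it applies to $\nu=\eta_{s|s-1}$, because (28) and (20) give $\beta_s-\nu(B_s)\le\beta_sb_s/2\le\delta/4$. We then use Theorem 3.1 at time $s$. In both cases,

$$\|(\pi^N_{s|s}-\pi_{s|s},\phi_s)\|_p\ge\tau\delta/4-C\epsilon.$$

Let $\mathcal E$ be the larger of this error and the error in (21). Then $\mathcal E\ge\epsilon/4$ and $(1+4C)\mathcal E\ge\tau\delta/4$, which proves the lower bound. For $\delta=0$, (21) suffices. $\square$

**Corollary 3.1:** Assume A1–A3 and fix $p\ge2$ and $1\le r\le2$. Let the thresholds depend on $N$ and stay bounded away from zero. Then (1) holds at every time $1\le s\le t$, for every $\phi$ with $\rho_s|\phi|^p$ bounded, if and only if

$$\delta=O\big(N^{-(1-1/r)}\big).$$

All these errors tend to zero if and only if $\delta\to0$. For fixed thresholds this means $\gamma_s\le z_s$ for all $s$, and the rate is then $N^{-1/2}$, also in the case of equality.

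*Proof.* Sufficiency follows from (18). Necessity follows from Theorem 3.2(b), whose finitely many test functions are bounded and independent of $N$. $\square$

*Remark 3.2:* Neither A2 nor A3 can simply be omitted. If $\rho_1(x_1)$ is a nondegenerate function of $x_0$, $\alpha$ is the identity and $\gamma_1=z_1$, the central limit theorem gives $P(T_1=\infty)\to1/2$. For A3, let $t=1$, let $\rho_1$ be an indicator, let the transition density be positive and let $\alpha_j^i=1/N$. The accepted particles of nonzero weight then number at least $\gamma_1N$ and are conditionally independent draws from the update of $\pi^N_{0|0}K$. The error is therefore $O(N^{-1/2})$ for every fixed threshold.

The excess $\delta$ is unknown to the user. The next bound replaces it by an observed quantity.

**Theorem 3.3:** Assume A1. There is a constant $C$, depending only on $t,z_1,\dots,z_t$, such that for all $N\ge1$, $\alpha$, thresholds, $p\ge2$, and $\phi$ with $[\phi]_{t,p}<\infty$,

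$$\left\|\frac{(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)}{\sqrt{p+\log T}}\right\|_p\le\frac{C\,[\phi]_{t,p}}{\sqrt N}, \tag{23}$$

where the ratio is zero if $T=\infty$.

*Proof.* Define the seminorm $\|Y\|_*=\|Y/\sqrt{p+\log T}\|_p$, so that $\|Y\|_*\le\|Y\|_p/\sqrt p$. Let $d_*$ be the corresponding version of $d_p$.

At time $s$, generate an infinite sequence of conditionally independent batches, of which the algorithm uses the first that passes. Fix $\|f\|\le1$. Let $U_k$ be $\sqrt N$ times the difference between the average of $f$ over batch $k$ and its conditional mean $(\pi^N_{s-1|s-1},Kf)$. By (25), $P(|U_k|>u)\le2e^{-u^2/2}$.

For $W=\sup_k|U_k|/\sqrt{p+\log k}$ and $u\ge2$, a union bound gives

$$P(W>u)\le2e^{-pu^2/2}\sum_{k\ge1}k^{-2}\le4e^{-pu^2/2}.$$

Since $u^{p-2}\le e^{pu^2/4}$ for $u\ge2$, integration yields $EW^p\le2^p+8e^{-p}\le3^p$. On $\{T<\infty\}$ we have $|U_{T_s}|\le W\sqrt{p+\log T}$. Hence

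$$d_*(\tilde\pi^N_{s|s-1},\pi_{s|s-1})\le3/\sqrt N+d_*(\pi^N_{s-1|s-1},\pi_{s-1|s-1}).$$

Both (7) and (15) hold pathwise, so (16) is valid for $\|\cdot\|_*$ and $d_*$. By (17), resampling adds at most $2[\phi]_{s,p}/\sqrt N$. Finally, Lemma A.1 gives $d_*(\pi^N_{0|0},\pi_0)\le2/\sqrt N$. Induction proves (23) with $C=c_t$, where $c_0=2$ and $c_s=2+2(c_{s-1}+3)/z_s$. $\square$

It remains to describe the number of batches.

**Proposition 3.1:** Assume A1, and let R$(L,\kappa)$ hold with $L,\kappa$ independent of $N$. Then $P(T=\infty)\le Ce^{-cN}$. Moreover, with $I_s=\int_0^{\lambda_s}(\gamma_s-m_s(u))\,du$, as $N\to\infty$,

$$\log T_s=NI_s+O_P(1+\sqrt N\lambda_s),\qquad c\delta^2\le\max_{s\le t}I_s\le C\delta^2. \tag{24}$$

*Proof.* We use the notation of the prediction step in Theorem 3.1, with $N\theta\ge144$. There we showed that $a_s>0$ on $G$. By (12), $P(G^c)\le(C\sqrt{p/N})^p$ for all $p\ge2$. Taking $p=N/(eC)^2$ for large $N$ and summing over $s$ proves the first claim.

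Given the past, $T_s$ is geometric with parameter $a_s$. When $a_s>0$, each of the events $\{a_sT_s>u\}$ and $\{a_sT_s<1/u\}$ has conditional probability at most $1/u$. Thus $\log T_s=-\log a_s+O_P(1)$. On $G$, case (i) and Lemma A.4(b), where $\sigma\le\sqrt N/2$, give

$$-\log a_s=N\hat I+O(1+\sqrt N\Lambda),\qquad \hat I=\int_0^\Lambda(\gamma_s-M(u))\,du.$$

By (14), $\Lambda\le\lambda_s+D/\theta$ and

$$|\hat I-I_s|\le\int_0^{\lambda_s}|M(u)-m_s(u)|\,du+D^2/\theta.$$

By (11) and (12), the right side is $O_P(\lambda_s/\sqrt N+1/N)$. This proves the expansion.

If $\lambda_s>0$, then $m_s(\lambda_s)=\gamma_s$, and Lemma A.2 gives $\kappa e^{-L}\le m_s'\le1/4$ on $[0,\lambda_s]$. Hence $\kappa e^{-L}\lambda_s^2/2\le I_s\le\lambda_s^2/8$. The last assertion of Lemma A.5 completes the proof. $\square$

*Remark 3.3:* Under these assumptions, $T$ is bounded in probability when $\delta=O(N^{-1/2})$, while $\log T$ is of order $N\delta^2$ in probability when $\sqrt N\delta\to\infty$. It follows that $\log T$ in (23) cannot be replaced by a nonnegative function that is $o(\log T)$. Indeed, assume A1–A3 and take $t=1$ with a fixed $\delta\in(0,\delta_0]$. With probability tending to one, $\log T$ is of order $N$ and, by (8) and (22), the error for $\phi_1$ exceeds $\tau\delta/8$.

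## IV. CONCLUSION

Under A1–A3 and for $2\le p\le N$, the worst $L^p$-error of the thresholded particle filter over functions bounded by one has exact order $\sqrt{p/N}+\delta$. The upper bound extends to the unbounded functions of [1], so their condition on the thresholds can be replaced by a necessary and sufficient one. For larger, reachable thresholds the algorithm approximates the tilted filter (5), and the size of the bias shows in the number of rejected batches. All results concern a fixed horizon and bounded likelihoods; no uniformity in time is claimed.

## APPENDIX

We use three classical inequalities, for $p\ge2$.

*Khintchine's inequality* [17]: for independent symmetric signs $\varepsilon_i$ and real $c_i$, $\|\sum_ic_i\varepsilon_i\|_p\le\sqrt p\,(\sum_ic_i^2)^{1/2}$.

*The bounded differences inequality* [18]: let $F$ be a function of independent variables that changes by at most $c_j$ when the $j$-th variable is changed. With $V=\sum_jc_j^2$,

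$$P(|F-EF|>u)\le2e^{-2u^2/V},\qquad\text{and hence}\qquad\|F-EF\|_p\le\sqrt{pV}. \tag{25}$$

*The Berry–Esseen inequality*, with constant at most one [19]: for independent centered $Y_i$ with $\sigma^2=\sum_iEY_i^2>0$,

$$\sup_u\Big|P\Big(\sum_iY_i\le u\Big)-\Phi(u/\sigma)\Big|\le\sigma^{-3}\sum_iE|Y_i|^3, \tag{26}$$

where $\Phi$ is the standard normal distribution function. If $|Y_i|\le1$, the right side is at most $1/\sigma$.

**Lemma A.1:** If $Y_1,\dots,Y_n$ are independent, $n\le N$, $p\ge2$ and $\|Y_i\|_p\le B$, then $\|N^{-1}\sum_i(Y_i-EY_i)\|_p\le2B\sqrt{p/N}$.

*Proof.* By symmetrization and the inequalities of Khintchine and Minkowski,

$$\Big\|\sum_i(Y_i-EY_i)\Big\|_p\le2\Big\|\sum_i\varepsilon_iY_i\Big\|_p\le2\sqrt p\,\Big\|\sum_iY_i^2\Big\|_{p/2}^{1/2}\le2B\sqrt{pn}.\qquad\square$$

**Lemma A.2:** For every probability measure $\mu$, $|(\mu^\lambda-\mu^{\lambda'},f)|\le\|f\|\,|\lambda-\lambda'|$. Let $h(\lambda)$ be an average of $(\mu^\lambda,\rho_s)$ over a family of measures $\mu$. Then $h'$ is the corresponding average of $\operatorname{Var}_{\mu^\lambda}(\rho_s)$, $0\le h'\le1/4$, and

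$$h'(u)\ge e^{-L}\big(h(L)-h(u)\big)\quad(0\le u\le L),\qquad h(1)\ge h(0)+h'(0)/2. \tag{27}$$

*Proof.* The derivative of $(\mu^\lambda,f)$ is $\operatorname{Cov}_{\mu^\lambda}(\rho_s,f)$, which gives the assertions preceding (27). The second derivative $h''$ is an average of third central moments of $\rho_s\in[0,1]$, so $|h''|\le h'$. Thus $e^{-w}h'(u)\le h'(u+w)\le e^wh'(u)$ for $w\ge0$. Integrating in $w$ gives (27). $\square$

**Lemma A.3:** Let $\xi_1,\dots,\xi_N$ be conditionally independent with law $\nu'$, given a random probability measure $\nu'$. For nonrandom $\nu$ and $\lambda\ge0$, and $p\ge2$,

$$d_p\big(Q^\lambda_{s,\xi},\Gamma_s^\lambda(\nu)\big)\le3e^\lambda\sqrt{p/N}+e^{2\lambda}d_p(\nu',\nu).$$

*Proof.* Fix $\|f\|\le1$ and put $g=K(fe^{\lambda(\rho_s-1)})$ and $w=K(e^{\lambda(\rho_s-1)})$. Then $|g|\le w$, $e^{-\lambda}\le w\le1$, and

$$(\mu^\lambda_{i,\xi},f)=\frac{\sum_j\alpha_j^ig(\xi_j)}{\sum_j\alpha_j^iw(\xi_j)}.$$

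Changing $\xi_j$ changes this ratio by at most $3e^\lambda\alpha_j^i$. Since $\sum_i\alpha_j^i=1$, it changes $(Q^\lambda_{s,\xi},f)$ by at most $3e^\lambda/N$. Applying (25) given $\nu'$, we obtain

$$\big\|(Q^\lambda_{s,\xi}-\Gamma_s^\lambda(\nu'),f)\big\|_p\le3e^\lambda\sqrt{p/N}.$$

Next let $q=1-e^{-\lambda}$, so that $0\le1-w\le q$. Since $\sum_j\alpha_j^i=1$, a geometric series gives

$$(\mu^\lambda_{i,\xi},f)=\sum_{k\ge0}\ \sum_{j_0,\dots,j_k}\alpha^i_{j_0}\cdots\alpha^i_{j_k}\,g(\xi_{j_0})\prod_{l=1}^k\big(1-w(\xi_{j_l})\big).$$

Group equal indices in $g(\xi_{j_0})\prod_l(1-w(\xi_{j_l}))$. Its integral under $\nu^{\otimes N}$ then has the form $\prod_{l=1}^n(\nu,f_l)$, where $n\le k+1$, the $f_l$ do not depend on $\nu$, and $\prod_l\|f_l\|\le q^k$. Replacing $\nu$ by $\nu'$ one factor at a time changes this product by at most $(k+1)q^kd_p(\nu',\nu)$ in $L^p$.

For each $k$ the coefficients sum to one, and $\sum_k(k+1)q^k=e^{2\lambda}$. Averaging over $i$ gives $d_p(\Gamma_s^\lambda(\nu'),\Gamma_s^\lambda(\nu))\le e^{2\lambda}d_p(\nu',\nu)$. $\square$

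**Lemma A.4:** Let $X_1,\dots,X_N$ be independent with laws $\mu_i$, and let $S=\sum_i\rho_s(X_i)$. Suppose that

$$\Lambda=\inf\Big\{\lambda\ge0:\sum_i(\mu_i^\lambda,\rho_s)\ge N\gamma\Big\}$$

is finite, and that $S$ has variance $\sigma^2\ge144$ under $P_\Lambda=\bigotimes_i\mu_i^\Lambda$.

(a) The indices can be split into two sets such that, for either set $J$, the law of $(X_i)_{i\in J}$ given $S\ge N\gamma$ is at most $6e^{12\Lambda}\bigotimes_{i\in J}\mu_i^\Lambda$.

(b) With $H=\int_0^\Lambda\big(N\gamma-\sum_i(\mu_i^u,\rho_s)\big)\,du$,

$$\tfrac16e^{-H-\Lambda\sigma}\le P(S\ge N\gamma)\le e^{-H}.$$

*Proof.* If $\Lambda=0$, then $ES\ge N\gamma$, and (26) gives $P(S\ge N\gamma)\ge1/2-1/12>1/6$. Both claims follow.

Let $\Lambda>0$, so that $E_\Lambda S=N\gamma$. Put $Y=S-N\gamma$ and $g(y)=e^{-\Lambda y}1_{\{y\ge0\}}$. Since $H=\Lambda N\gamma-\sum_i\log(\mu_i,e^{\Lambda\rho_s})$, a change of measure gives

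$$P(Y\ge0)=e^{-H}E_\Lambda g(Y).$$

By (26), concavity of $\Phi$ on $[0,\infty)$, and $\Phi(1)-1/2>1/3$, we have for $h\ge12$

$$P_\Lambda(0\le Y\le h)\ge\tfrac13\min\{1,h/\sigma\}-2/\sigma\ge\tfrac16\min\{1,h/\sigma\}.$$

Taking $h=\sigma$ yields $e^{-\Lambda\sigma}/6\le E_\Lambda g(Y)\le1$, which proves (b).

Each summand of $S$ has variance at most $1/4$. We can therefore split the indices into two sets whose partial sums $S_J$ both have variance at least $\sigma^2/2-1/4\ge\sigma^2/4$ under $P_\Lambda$. For either set, all real $u$ and all $h\ge0$, (26) gives

$$P_\Lambda(0\le u+S_J\le h)\le\min\{1,(h+4)/\sigma\}\le6P_\Lambda(0\le Y\le h+12).$$

Now use the representation $g(y)=\int_0^\infty\Lambda e^{-\Lambda h}1_{\{0\le y\le h\}}\,dh$. Integrating the last inequality gives

$$\sup_uE_\Lambda g(u+S_J)\le6e^{12\Lambda}E_\Lambda g(Y).$$

Given $Y\ge0$, the whole sample has density $g(Y)/E_\Lambda g(Y)$ with respect to $P_\Lambda$. Integrating out the variables in $J$ thus leaves a density of at most $6e^{12\Lambda}$ for the other block. Exchanging the two blocks proves (a). $\square$

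**Lemma A.5:** Assume A1, and put $b_0=0$ and $b_s=2(b_{s-1}+\lambda_s)$. As long as the tilted filter is defined,

$$e^{-b_s/2}\pi_{s|s-1}\le\eta_{s|s-1}\le e^{b_s/2}\pi_{s|s-1},\qquad e^{-b_s}\pi_{s|s}\le\eta_{s|s}\le e^{b_s}\pi_{s|s}. \tag{28}$$

If it is defined up to time $s-1$ and $m_s(L)\ge\gamma_s+\kappa$, then

$$\lambda_s\le\min\{L,\ e^L(\delta+b_{s-1})/\kappa\}. \tag{29}$$

Under R$(L,\kappa)$, we have $b_t\le2^{t+1}L$ and $c\delta\le\max_{s\le t}\lambda_s\le C\delta$, where $c,C>0$ depend only on $t,L,\kappa$.

*Proof.* From $e^{-\lambda}\mu\le\mu^\lambda\le e^\lambda\mu$ we get $e^{-\lambda}\nu K\le\Gamma_s^\lambda(\nu)\le e^\lambda\nu K$. Normalization in (5b) at most doubles the exponent, so (28) follows by induction.

For (29), $\lambda_s\le L$ is immediate, and we may suppose $\lambda_s>0$. By (27), $m_s'\ge\kappa e^{-L}$ on $[0,\lambda_s]$. Also $m_s(0)\ge e^{-b_{s-1}}z_s\ge z_s-b_{s-1}$. Therefore

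$$\kappa e^{-L}\lambda_s\le\gamma_s-m_s(0)\le\delta+b_{s-1}.$$

Iterating (29) gives $\max_s\lambda_s\le C\delta$. Conversely, $\gamma_s\le(\eta_{s|s-1},\rho_s)\le e^{b_s/2}z_s$ implies $\gamma_s-z_s\le b_s/2$. The remaining claims follow from $b_s\le b_t\le2^{t+1}\max_{s\le t}\lambda_s$. $\square$

**Lemma A.6:** Assume A1 and that the transition density is positive everywhere. Fix $0<\bar\gamma_s<\operatorname{ess\,sup}\rho_s$ for $s\le t$, the essential supremum being taken with respect to Lebesgue measure. There are $L,\kappa$ such that R$(L,\kappa)$ holds for all $N$, all $\alpha$ and all thresholds $\gamma_s\le\bar\gamma_s$.

*Proof.* Choose $\kappa>0$ with $\bar\gamma_s+3\kappa<\operatorname{ess\,sup}\rho_s$ for all $s$. Then $k_s(x)=K(\{\rho_s\ge\bar\gamma_s+3\kappa\}|x)$ is positive. By the definition of the tilt and Jensen's inequality,

$$\mu^\lambda_{i,\xi}(\rho_s<\bar\gamma_s+2\kappa)\le\frac1{1+e^{\lambda\kappa}\sum_j\alpha_j^ik_s(\xi_j)}\le\sum_j\frac{\alpha_j^i}{1+e^{\lambda\kappa}k_s(\xi_j)}.$$

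With (28), this gives

$$m_s(\lambda)\ge\bar\gamma_s+2\kappa-e^{b_{s-1}}\Big(\pi_{s-1|s-1},\frac1{1+e^{\lambda\kappa}k_s}\Big).$$

The integral tends to zero as $\lambda\to\infty$, by dominated convergence. A uniform bound on $b_{s-1}$ thus yields a uniform $L_s$ with $m_s(L_s)\ge\bar\gamma_s+\kappa$, and hence a uniform bound on $b_s$. Start from $b_0=0$ and take $L=\max_sL_s$. Since each $m_s$ is nondecreasing, R$(L,\kappa)$ holds. $\square$
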